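# Lower Bounds and Sharp Exponents for Over-parameterized Deep Fitted Q-Iteration under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2023) bound the policy error of fitted Q-iteration with norm-constrained ReLU networks by $Cn^{-\zeta/(4\zeta+2d+2)}$ up to logarithms, where $C$ is the concentration coefficient. We determine how far this can be improved, up to arbitrarily small powers of $n$. We consider exact least squares over sufficiently wide networks, finitely many actions, exponentially β-mixing data, and $\zeta$-Hölder Bellman images on a manifold of dimension $q\ge4$. Put
$$\alpha=\min\Big\{\frac{\zeta}{2\zeta+q},\frac14\Big\},\qquad \kappa=\max\{4,\,6-16\alpha\}.$$
On a union of flat pieces in $\mathbb R^{2q+2}$, at every depth between a constant and $n^3$, no prescribed, polynomially growing norm bound gives a worst-case error below $1\wedge(C^\kappa/n)^\alpha$. Even an oracle choice of the bound cannot beat $1\wedge(C^4/n)^\alpha$. The first rate is attained on every such manifold at depths between $n^2$ and $n^3$, and at constant depth if $C$ is bounded or $\zeta\ge q/2$. The method thus needs between $C^4$ and $C^6$ observations, whereas a histogram needs $C^2$.

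**Keywords:** Deep reinforcement learning, Concentration coefficient, Norm constraint, Lower bound, β-mixing

## 1 Introduction

Each step of fitted Q-iteration solves a regression problem
$$Y_i=f^*(W_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The state-action pairs $W_i\in[0,1]^d$ come from a stationary trajectory with marginal law $\mu$, and $f^*$ is the Bellman image of the previous iterate. The final policy is evaluated under another law $\nu$, and a concentration coefficient $C$ measures the shift.

Feng et al. (2023) solve (1) by least squares over ReLU networks of arbitrarily large width whose product of layer norms is at most $M$. For this over-parameterized deep fitted Q-iteration (ODFQI), their Theorem 23 gives a policy error of order $Cn^{-\zeta/(4\zeta+2d+2)}$. They also indicate that a manifold assumption should reduce the dimension. We ask which powers of $n$ and $C$ belong to the algorithm and which come from its analysis.

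Subsequent work on this network class has concentrated on approximation and on the error in $L^2(\mu)$. The approximation bounds of Jiao et al. (2023) were improved by Yang and Zhou (2025) and Maiale (2026). Yang and Zhou (2024) obtained minimax regression rates for one hidden layer. However, inserting even the minimax rate $n^{-\zeta/(2\zeta+q)}$ in the usual error propagation inequality gives nothing until $n\ge C^{2+q/\zeta}$.

The closest work on distribution shift concerns other classes. Ma et al. (2023) show that kernel least squares constrained to the true ball can be suboptimal, while tuned kernel ridge regression is optimal. Amortila et al. (2024) show that least squares can amplify approximation error, and design a different estimator that avoids this. Schmidt-Hieber and Zamolodtchikov (2024) control Lipschitz least squares by local perturbations. Sagawa et al. (2020) describe harm to rare groups from over-parameterization in classification. A recent lower bound for fitted Q-iteration (arXiv:2612.22753) addresses the horizon, which we keep fixed.

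Under the assumptions listed in the abstract, our contributions are as follows.

- We prove a lower bound for ODFQI jointly in $n$, $C$ and $M$ (Theorem 12). It covers the logarithmic depth used by Feng et al. No tuning of $M$ beats $1\wedge Cn^{-1/4}$, however smooth the problem. The cause is that fitting noise on common states repays the norm budget better than fitting signal on rare ones.
- At polynomially large depth we prove a matching upper bound for each polynomially growing $M$ (Theorem 11). The threshold $C^{2+q/\zeta}$ is replaced by $C^\kappa$, with $4\le\kappa<6$ for all $q$ and $\zeta$. The proof rests on an approximate maximum principle for the least squares network.

### 1.1 Outlines

Section 2 describes operations on norm-constrained networks. Section 3 analyzes one regression step. Section 4 contains the bounds for ODFQI, and Section 5 concludes. The longer proofs are in Appendix A.

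### 1.2 Notations

Let $\sigma(x)=x\vee0$ and $\chi_\tau(x)=(-\tau)\vee(x\wedge\tau)$. Sample averages are written $\mathbb P_n$, and $\mathcal H^\zeta$ is the unit Hölder ball on $\mathbb R^d$. Constants in $\lesssim$ do not depend on $n$, $C$, $M$, the width or the depth. The symbol $\Lambda$ stands for such a constant times a fixed power of $\log n$, and may change between lines. Throughout, $n$ is sufficiently large.

We fix a compact set $\mathcal M\subset[0,1]^d$ contained in a smooth embedded submanifold of $\mathbb R^d$, possibly disconnected, of dimension $q\ge4$.

## 2 ReLU neural networks with constrained weights

A network of depth $L$ computes $f=A_Lh_L$, where $h_0(z)=z$ and $h_{\ell+1}=\sigma(A_\ell h_\ell+b_\ell)$. Write $\|\cdot\|$ for the largest absolute row sum. The class $\mathcal F(G,L,M)$ consists of the networks of width at most $G$ with
$$\|A_L\|\prod_{\ell<L}\max\{\|(A_\ell,b_\ell)\|,1\}\le M.$$
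Put $\mathcal F(L,M)=\bigcup_G\mathcal F(G,L,M)$.

We work with the path norm (Neyshabur et al., 2015), which we call the *mass*. Each input has mass one. Both $\sum_jw_jh_j+b$ and its ReLU have mass $\sum_j|w_j|\mathfrak m(h_j)+|b|$. For a set $S$ of inputs, define $\mathfrak m_S$ by the same recursion, giving zero mass to the biases and to the other inputs. When $S$ contains all inputs, $\mathfrak m_S$ is the *input mass*.

**Lemma 1.**

(a) *$\mathcal F(G,L,M)$ consists of the networks of width at most $G$, depth $L$ and mass at most $M$. They can be represented with all hidden row sums at most one.*

(b) *On $[0,1]^d$ a network is bounded by its mass, and is $\mathfrak m_S$-Lipschitz in the inputs $S$ for the maximum norm. Deleting the weights leaving $S$ lowers the mass by exactly $\mathfrak m_S$.*

(c) *Mass is subadditive and absolutely homogeneous, and depth can be increased at no cost. If $f\in\mathcal F(L,M)$, then $\chi_\tau(f)\in\mathcal F(L+2,M+4\tau)$.*

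(d) *If $G\ge(n+1)^L$, then $\mathcal F(G,L,M)$ and $\mathcal F(L,M)$ have the same restriction to any $n$ points. This restriction is convex and compact.*

**Proof** By induction, the mass is at most the product of norms. Dividing each nonzero neuron by its mass gives the converse in (a). Part (b) follows by induction. For (c), use parallel networks, identity layers, and
$$\chi_\tau(f)=\sigma(2\tau-\sigma(\tau-f))-\tau.$$
For (d), each normalized pre-activation is a convex combination of signed neurons and $\pm1$. By Carathéodory's theorem, $n+1$ terms suffice on $n$ points. Unfolding from the output gives a tree of width at most $(n+1)^L$, whose normalized parameters range over a compact set. ∎

Clipping costs little mass but adds layers. The next lemma removes them.

**Lemma 2.** *For any sample in $[0,1]^d$ and $f\in\mathcal F(L+1,M)$, some $f'\in\mathcal F(L,M)$ satisfies $\mathbb P_n|f-f'|\le M/L$.*

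**Proof** Normalize as in Lemma 1(a), and absorb the biases into a constant neuron in each layer. Define row vectors $\pi_{L+1}=|A_{L+1}|/M$ and $\pi_\ell=\pi_{\ell+1}|A_\ell|$, with entrywise absolute values. We have $h_{\ell+1}\le|A_\ell|h_\ell$ and
$$\sum_{\ell=1}^L\pi_{\ell+1}\big(|A_\ell|h_\ell-h_{\ell+1}\big)=\pi_1h_1-\pi_{L+1}h_{L+1}\le1.$$
Some summand therefore has sample mean at most $1/L$. For that $\ell$, replace $h_{\ell+1}$ by $|A_\ell|h_\ell$ and merge this linear map into the next matrix. The norm bound is preserved, and the output moves by at most $M$ times the summand. ∎

## 3 Error analysis

Let $\hat f$ minimize $\widehat{\mathcal L}(f)=\mathbb P_n(f(W)-Y)^2$ over $\mathcal F(L,M)$, and let $\widehat Q$ be its truncation to $[0,B]$.

**Assumption 3.** *In (1), $Y_i$ and $f^*$ take values in $[0,B]$, and $\mathbb E[\varepsilon_i\mid W_1,Y_1,\dots,W_{i-1},Y_{i-1},W_i]=0$. The sequence $(W_i)$ is stationary, with β-mixing coefficients $\beta_k\le H\exp(-k^\eta/H)$ for fixed $H\ge1$ and $\eta\in(0,1]$.*

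Pointwise inequalities involving $f^*$ are understood on its domain. Sections 3.1 and 3.2 supply auxiliary estimates.

### 3.1 Approximation error

**Lemma 4.** *Let $s>q/2$ and $N\ge1$. For each $i\le q$, let $I_{i,1},I_{i,2},\dots\subset[0,1]$ be closed intervals, possibly points, at mutual distances at least $1/N$. Given numbers $|c_k|\le1$, there is a network with values in $[-1,1]$ and mass $\lesssim N^s$ that equals $c_k$ on $\prod_iI_{i,k_i}$. Its depth depends only on $q$ and $s$.*

The proof repeatedly multiplies rapidly oscillating functions by slowly varying amplitudes. Maiale (2026) uses a related modulation with two hidden layers.

**Theorem 5.** *Let $\zeta\le q/2<s$. For $f\in H\mathcal H^\zeta$ and $0<t\le1$, there is a network $g$ with $|f-g|\le t$ on $\mathcal M$ and mass $\lesssim t^{1-s/\zeta}$. Its depth does not depend on $f$ or $t$.*

### 3.2 Statistical error

We cannot afford the factor $\sqrt L$ of Golowich et al. (2018), and the lower bound requires unrestricted biases.

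**Lemma 6.** *Let $z_1,\dots,z_K\in[0,1]^d$, let $p\in\mathbb R^K$, and let $\theta_k$ be independent uniform signs. Over all networks of depth $L$ and input mass at most one,*
$$\mathbb E\sup_f\sum_kp_k\theta_k\big(f(z_k)-f(0)\big)\lesssim\|p\|_2\sqrt{\log(2KLd)}.$$

For $t>0$, define the smoothed threshold function
$$\Phi(x)=x-\frac1t\int_{2t}^{3t}\chi_\tau(x)\,d\tau.$$

**Theorem 7.** *Let Assumption 3 hold, with $1\le M\le\sqrt n$, $L\le n^3$ and $1/n\le t\le1$. Fix a bounded function $g$. With probability at least $1-3/n$, every $f\in\mathcal F(L,M)$ satisfies, with $e=\Phi(f-g)$,*
$$|\mathbb P_n\varepsilon f|\le\Lambda M/\sqrt n, \tag{2}$$
$$2\mathbb P_n\varepsilon e\le\tfrac12\mathbb P_ne^2+t\,\mathbb P_n|e|+\Lambda M^2/(nt^2), \tag{3}$$
$$\big\|B\wedge(|f-g|-5t)_+\big\|_{L^2(\mu)}^2\le6\,\mathbb P_n(|f-g|-3t)_+^2+\Lambda M^2/(nt^2). \tag{4}$$

### 3.3 An oracle inequality for the large errors

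Part (b) below splits the error into a uniformly small term and a remainder. Only the remainder is amplified by distribution shift. Amortila et al. (2024) prove an inequality of this form for their disagreement-based estimator. We obtain one for least squares by adapting Stampacchia's truncation proof of the maximum principle.

**Theorem 8 (Oracle inequality).** *Let Assumption 3 hold, with $1\le M\le\sqrt n$ and $L\le n^3$. Suppose $|g_0-f^*|\le t_0$ for some $g_0\in\mathcal F(L,M/2)$, and put $\lambda=n^{-1/2}+t_0^2/M$. Each of the following holds with probability at least $1-3/n$.*

(a) $\|\widehat Q-f^*\|_{L^2(\mu)}^2\le\Lambda M\lambda$.

(b) *Suppose also that $L\ge n^2$ and $|g-f^*|\le t$ for a fixed $g\in\mathcal F(L,m)$, where $m\ge1$ and $1/n\le t\le1$. Then*
$$|\widehat Q-f^*|\le6t+\phi,\qquad\|\phi\|_{L^2(\mu)}^2\le\Lambda\Big(m\lambda+\frac{M^2}{nt^2}\Big).$$

**Proof** By (2),
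$$0\le\widehat{\mathcal L}(g_0)-\widehat{\mathcal L}(\hat f)\le\Lambda M\lambda-\mathbb P_n(\hat f-f^*)^2. \tag{5}$$
Part (a) follows from (4) with $g=f^*$ and $t^2=M/\sqrt n$.

For (b), put $e=\Phi(\hat f-g)$ and
$$\tilde f=\hat f-e=g+\frac1t\int_{2t}^{3t}\chi_\tau(\hat f-g)\,d\tau.$$
By Lemma 1(c,d), $\tilde f$ agrees on the sample with a member of $\mathcal F(L+2,M+m')$, where $m'=2m+12t$. The additional mass $m'$ does not involve $M$.

Define $\omega$ by $\omega/(1-\omega)=2m'/M$. Then $(1-\omega)\tilde f+\omega g_0$ has mass at most $M$. Removing two of its layers by Lemma 2 changes its empirical risk by $O(M^2/L)=O(1/n)$. Minimality and convexity give
$$\widehat{\mathcal L}(\hat f)\le(1-\omega)\widehat{\mathcal L}(\tilde f)+\omega\widehat{\mathcal L}(g_0)+O(1/n).$$
Together with (5), this yields $\widehat{\mathcal L}(\hat f)-\widehat{\mathcal L}(\tilde f)\le\Lambda m\lambda$.

Where $e>0$, we have $\tilde f\ge g+2t\ge f^*+t$. The symmetric statement holds where $e<0$. Hence
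$$\widehat{\mathcal L}(\hat f)-\widehat{\mathcal L}(\tilde f)\ge\mathbb P_ne^2+2t\,\mathbb P_n|e|-2\mathbb P_n\varepsilon e.$$
By (3), $\mathbb P_ne^2\le\Lambda(m\lambda+M^2/(nt^2))$. Since $|e|\ge(|\hat f-g|-3t)_+$, inequality (4) proves (b) with $\phi=B\wedge(|\hat f-g|-5t)_+$. ∎

## 4 Applications in reinforcement learning

### 4.1 Markov decision process

Fix a discount factor $\gamma\in(0,1)$ and let $B=1/(1-\gamma)$. We use the standard notation $Q^\pi$, $Q^*$, $P^\pi$ and $\mathcal T^*$. The concentration coefficients of Feng et al. are
$$c(k)=\sup_{\pi_1,\dots,\pi_k}\Big\|\frac{d(\nu P^{\pi_1}\cdots P^{\pi_k})}{d\mu}\Big\|_{L^2(\mu)},\qquad C_{\nu,\mu}=(1-\gamma)^2\sum_{k\ge1}k\gamma^{k-1}c(k).$$
We drop their requirement that $\mu$ and $\nu$ have Lebesgue densities, which cannot hold on a lower-dimensional manifold. We take finitely many actions because, under a nonatomic behavior policy, deterministic policies make $c(k)$ infinite.

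**Definition 9.** *For $C\ge3$, the class $\mathfrak P(C)$ consists of the decision processes, behavior policies and laws $\nu$ such that:*

- *$\mathcal A$ is finite, $\mathcal X\times\mathcal A\subset\mathcal M$, and rewards lie in $[0,1]$;*
- *$\mathcal T^*Q$ extends to a member of $H\mathcal H^\zeta$ for every measurable $Q$ with values in $[0,B]$;*
- *the behavior trajectory is stationary with marginal $\mu$, and $\beta_k\le H\exp(-k^\eta/H)$;*
- *$C_{\nu,\mu}\le C$.*

### 4.2 Deep fitted Q-iteration

Start from $\widehat Q_0$ with values in $[0,B]$. At step $j\le J$, ODFQI takes an independent trajectory of length $n$ and forms
$$Y_i=R_i+\gamma\max_a\widehat Q_{j-1}(X_i',a).$$
It computes any least squares fit over $\mathcal F(G,L,M)$. We enforce boundedness by truncating this fit to $[0,B]$, which gives $\widehat Q_j$. The output $\pi_J$ is greedy for $\widehat Q_J$, with ties broken by a fixed ordering of the actions. Write
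$$\mathrm{Err}=\|Q^*-Q^{\pi_J}\|_{L^1(\nu)}.$$

From now on $G\ge(n+1)^L$ and $J\ge B\log n$. By Lemma 1(d), the fit also minimizes over $\mathcal F(L,M)$. Conditionally on earlier batches, each step satisfies Assumption 3.

The following variant of error propagation (Munos and Szepesvári, 2008) keeps the two parts of the error separate.

**Proposition 10.** *Suppose $|\widehat Q_j-\mathcal T^*\widehat Q_{j-1}|\le T_j+\phi_j$ for nonnegative random numbers $T_j$ and functions $\phi_j$. Then*
$$\mathbb E\,\mathrm{Err}\lesssim\max_j\mathbb ET_j+C_{\nu,\mu}\max_j\mathbb E\|\phi_j\|_{L^2(\mu)}+\gamma^J.$$

**Proof** Let $[h]_k=\sup_{\pi_1,\dots,\pi_k}\nu P^{\pi_1}\cdots P^{\pi_k}|h|$. Greediness gives
$$Q^*-Q^{\pi_J}\le\gamma(P^{\pi^*}+P^{\pi_J})|Q^*-\widehat Q_J|+\gamma P^{\pi_J}(Q^*-Q^{\pi_J}),$$
so $\mathrm{Err}\le2\sum_{k\ge1}\gamma^k[Q^*-\widehat Q_J]_k$. Moreover,
$$[Q^*-\widehat Q_j]_k\le T_j+c(k)\|\phi_j\|_{L^2(\mu)}+\gamma[Q^*-\widehat Q_{j-1}]_{k+1}.$$
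Iterate, take expectations and sum. ∎

With $\alpha=\frac{\zeta}{2\zeta+q}\wedge\frac14$, define
$$\lambda_M=n^{-1/2}+M^{-1/(1-4\alpha)},\qquad\Delta(M)=1\wedge\Big\{(C^2\lambda_M)^{2\alpha}+\Big(\frac{CM}{\sqrt n}\Big)^{1/2}\Big\}.$$
The second term of $\lambda_M$ is omitted when $\alpha=1/4$.

**Theorem 11 (Upper bound).** *For every $\delta>0$ there is a constant $L_0$ such that, for $M\ge n^\delta$ and every problem in $\mathfrak P(C)$:*

(a) *if $L_0\le L\le n^3$, then $\mathbb E\,\mathrm{Err}\le n^\delta C(M\lambda_M)^{1/2}$;*

(b) *if $n^2\le L\le n^3$, then $\mathbb E\,\mathrm{Err}\le n^\delta\Delta(M)$.*

**Proof** We may assume $\zeta\le q/2$ by inclusion of Hölder spaces. We may also assume $M\le\sqrt n$, since otherwise both claims are trivial. Theorem 5 gives $t_0\lesssim M^{-\zeta/(s-\zeta)}$. For $s$ close enough to $q/2$, Theorem 8 therefore applies with $\lambda\lesssim n^{\delta/2}\lambda_M$. In Proposition 10, take $T_j=B$ and $\phi_j=0$ on the exceptional events. This proves (a).

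For (b), assume $t=\Delta(M)<1$. Since $t\ge n^{-1/4}$, for $s$ close enough to $q/2$ Theorem 5 gives $m\lesssim n^{\delta/2}t^{2-1/(2\alpha)}$. By Theorem 8(b),
$$\mathbb E\,\mathrm{Err}\lesssim t+\Lambda C\sqrt{m\lambda}+\Lambda\frac{CM}{t\sqrt n}.$$
Now use $C^2\lambda_M\le t^{1/(2\alpha)}$ and $CM/\sqrt n\le t^2$. ∎

For the lower bound, write $z=(u,y,v,a)$ with $u,y\in[0,1]^q$, and set
$$\mathcal M_q=\big(\{(u,0,0):u\in[0,1]^q\}\cup\{(0,y,1):y\in[0,1]^q\}\big)\times\{0,1\}.$$
This is a union of four disjoint $q$-cubes in $[0,1]^{2q+2}$. Further coordinates equal to zero may be appended.

**Theorem 12 (Lower bound).** *Let $\mathcal M=\mathcal M_q$, and let $H$ exceed a constant depending on $d,\zeta,\gamma$. For every $\delta>0$ there is a constant $L_0$ such that the following hold whenever $L_0\le L\le n^3$ and $C\ge3$.*

(a) *For every $M\ge n^\delta$, some problem in $\mathfrak P(C)$ has $\mathbb E\,\mathrm{Err}\ge n^{-\delta}\Delta(M)$.*

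(b) *Some problem in $\mathfrak P(C)$ has, with probability at least $1/2$,*
$$\mathrm{Err}\ge n^{-\delta}\big\{1\wedge(C^4/n)^\alpha\big\}$$
*simultaneously for all $M\ge0$, all $\widehat Q_{J-1}$ with values in $[0,B]$, and all minimizers in the last step.*

Part (b) covers every data-driven or oracle choice of $M$. The hard problems have finite state spaces and depend on $n$.

**Corollary 13.** *In the setting of Theorem 12, let $n^2\le L\le n^3$ and $\kappa=4\vee(6-16\alpha)$. Then $\inf_{M\ge n^\delta}\sup_{\mathfrak P(C)}\mathbb E\,\mathrm{Err}$ is within a factor $n^{2\delta}$ of*
$$1\wedge(C^\kappa/n)^\alpha.$$
*If $C$ is bounded or $\zeta\ge q/2$, this holds for all $L_0\le L\le n^3$.*

**Proof** Always $\Delta(M)\ge1\wedge(C^4/n)^\alpha$. For $\alpha<1/4$, the decreasing and increasing terms of $\Delta$ balance at $M=(\sqrt n\,C^{8\alpha-1})^{1-4\alpha}$, with value $(C^{6-16\alpha}/n)^\alpha$. This gives the lower bound. For the upper bound, assume $C^\kappa\le n$ and take
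$$M=n^\delta\big(\sqrt n\,C^{-(1-8\alpha)_+}\big)^{1-4\alpha}.$$
Apply Theorem 11(b), or Theorem 11(a) for the last claim. ∎

The set $[0,1]^{d-1}\times\{0,1\}$ contains a copy of $\mathcal M_4$ when $d\ge10$. On this full state cube, the rate is therefore $1\wedge Cn^{-1/4}$ for every $\zeta\ge(d-1)/2$.

The loss in $C$ is due to the estimator, as a standard comparison shows.

**Proposition 14.** *Let $\zeta_1=\zeta\wedge1$. Fitted Q-iteration with a histogram of suitable mesh satisfies $\mathbb E\,\mathrm{Err}\le\Lambda(C^2/n)^{\zeta_1/(2\zeta_1+q)}$ on $\mathfrak P(C)$.*

### 4.3 Why rare states are ignored

We now describe the problems used for Theorem 12. Let $U_1,U_2$ be regular grids in $[1/20,1/10]^q$ with $N_1^q$ and $N_2^q$ points. There are four kinds of states:

- *common* states $(u,0,0)$, with $u\in U_1$;
- *rare* states $(0,y,1)$, with $y\in U_2$;
- a *hub* $o=(0,0,0)$;
- a *gate* $o'=(\mathbf 1,0,0)$.

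The behavior policy is uniform on $\{0,1\}$, and transitions ignore the action. Fix $w\in[1/n,C^{-2}]$. From the hub, the chain stays with probability $1/2$, moves to the gate with probability $w$, and otherwise moves to a uniform common state. The gate leads to a uniform rare state. Common and rare states return to the hub. All rewards equal $1/2$, except those of action 1 at common and rare states, which are chosen in Appendix A.5.

From any state, the chain is at the hub two steps later with probability at least $1/4$. It therefore mixes exponentially, with absolute constants. The stationary probabilities of the gate and of the common states are at least $w/2$ and $1/8$.

Let $\rho=C\sqrt w/4\le1/4$. Define $\nu$ as the mixture of $\mu$, with weight $1-\rho$, and the gate with a uniform action, with weight $\rho$. A Markov kernel does not increase the $L^2$ norm of a density relative to its stationary law, so
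$$c(k)\le\sqrt2\big(1+\rho\sqrt{2/w}\big)\le C.$$
The continuation value is constant across common and rare states. Thus Definition 9 holds for large $H$ whenever the mean reward has bounded Hölder norm. If $\ell_1$ and $\ell_2$ are the average one-step reward losses of $\pi_J$ over common and rare states, then
$$\mathrm{Err}\gtrsim\ell_1+\rho\,\ell_2. \tag{6}$$

Consider the last batch. Suppose that the sample mean reward of each observed common pair is within $b_1$ of $1/2$, and that of each observed rare pair is within $b_2$. There is a network $I$ of constant depth that equals the mean response at every observed pair and has mass at most
$$\Gamma\asymp1+b_1N_1^s+b_2N_2^s. \tag{7}$$
Indeed, Lemma 4 gives $F_1(u)$ and $F_2(y)$ that interpolate the reward deviations and vanish at zero. Take
$$\tfrac12+\gamma\max_{a'}\widehat Q_{J-1}(o,a')+aF_1(u)+aF_2(y),$$
computing the products by (8) below with $b=2a-1$. Correct the four hub and gate pairs $z_0$ with bounded multiples of $\sigma(1-5\|z-z_0\|_1)$. The least squares fit $\hat f$ then minimizes $\mathbb P_n(f-I)^2$. Call this minimum $D^2$.

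Suppose now that the rare rewards are deterministic and equal to $1/2+b_2\theta(y)a$, with $\theta(y)=\pm1$. Let $p(y)$ be the sample frequency of $(0,y,1,1)$, and let $\bar\theta$ be the $p$-weighted mean of $\theta$, or zero if $p=0$. Define
$$\Xi=\sup_h\sum_yp(y)\big(\theta(y)-\bar\theta\big)h(y),$$
where $h$ ranges over networks of depth $L$ and input mass at most one. The next lemma is an analogue of the condition under which the lasso sets a coefficient to zero.

**Lemma 15.** *If $D^2>2\Gamma b_2\Xi$, then $\hat f$ does not depend on $y$.*

**Proof** Since $D>0$, we have $M<\Gamma$. Represent $\hat f$ with mass at most $M$, and let $m=\mathfrak m_y$. Let $\delta_a$ be the mean of $\hat f(0,y,1,a)-\hat f(0,0,1,a)$ over rare observations with action $a$, or zero if there are none. By Lemma 1(b), $|\delta_a|\le m/10$. The network
$$f^0=\hat f(u,0,v,a)+\delta_1\sigma(v+a-1)+\delta_0\sigma(v-a)$$
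therefore has mass at most $M-m+5m/10=M-m/2$. It agrees with $\hat f$ at all non-rare observations. On the rare observations with a given action, it equals the sample mean of $\hat f$.

Spend the released mass on $I$. With $\omega=m/(2\Gamma)\le1/2$, the network $(1-\omega)f^0+\omega I$ is feasible. First-order optimality on a convex set gives
$$\omega D^2\le(1-\omega)\mathbb P_n(I-\hat f)(\hat f-f^0)\le(1-\omega)\mathbb P_n(I-f^0)(\hat f-f^0).$$
The last average equals $b_2\sum_yp(y)(\theta(y)-\bar\theta)\hat f(0,y,1,1)$, which is at most $b_2m\Xi$. Thus $mD^2\le2m\Gamma b_2\Xi$, and so $m=0$. ∎

## 5 Conclusion

For exact ODFQI with width at least $(n+1)^L$ and depth between $n^2$ and $n^3$, the worst-case error over $q$-dimensional problems, $q\ge4$, is $\Delta(M)$ up to small powers of $n$. With the best prescribed norm bound, the effective sample size is $n/C^\kappa$.

The lower bounds already hold at a sufficiently large constant depth. When $\zeta<q/2$ and $C$ grows, we do not know whether logarithmic depth attains them. The sharp power of $C$ in that range on a full-dimensional state cube also remains open. Our results do not address narrower networks, approximate minimizers or the dependence on $\gamma$.

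## Appendix A. Proofs

### A.1 Proof of Lemma 4

On each axis, group consecutive intervals into blocks of $R$. The convex hulls of blocks of equal parity are at least $R/N$ apart. Take independent signs $\theta_{i,e,r}$, for $i\le q$, $e\in\{0,1\}$ and $r\le R$. Let $b_i(z_i)$ be piecewise linear and equal to $\theta_{i,e,r}$ on the $r$-th interval of every block of parity $e$. It has depth one and mass $\lesssim N^2$.

Fix $e\in\{0,1\}^q$. For $Z=\sum_rx_r\prod_i\theta_{i,e_i,r_i}$, Bonami's inequality states that $\mathbb EZ^4\le9^q(\mathbb EZ^2)^2$. By Hölder's inequality, $\|x\|_2\le3^q\mathbb E|Z|$. Let $j$ index a product of blocks with parity vector $e$, and write $c_{j,r}$ for its prescribed values, padded with zeros. The Hahn–Banach theorem gives a function $a_j$ of the signs $(\theta_{i,e_i,r})_{i,r}$ with
$$|a_j|\le3^qR^{q/2},\qquad\mathbb E\Big[a_j\prod_i\theta_{i,e_i,r_i}\Big]=c_{j,r}.$$

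Suppose the lemma holds with exponent $s$. Apply it to the hulls to obtain a network $F_e$, determined by those same signs, that equals $a_j/(3^qR^{q/2})$ on each such product. Then
$$3^qR^{q/2}\sum_e\mathbb E\Big[F_e\prod_ib_i\Big]$$
has the required values. Indeed, a term with the wrong parity contains an independent sign and vanishes. On the prescribed cells, the products are computed exactly by
$$bx=|x+b|-1\qquad(b=\pm1,\ |x|\le1). \tag{8}$$
The expectation is a finite convex combination. After applying $\chi_1$, we have added a bounded number of layers, and the mass is
$$\lesssim R^{q/2}\big\{(N/R)^s+N^2\big\}.$$

For $R=\lceil N\rceil+1$ there is one block, so $F_e$ can be constant. This starts the induction at $s_0=q/2+2$. Taking $R=\lfloor N^{1-2/s_k}\rfloor$ gives
$$s_{k+1}-\frac q2=\frac2{s_k}\Big(s_k-\frac q2\Big).$$
Since $q\ge4$, this sequence decreases to $q/2$. ∎

### A.2 Proof of Theorem 5

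Discretizing Taylor's formula approximates a univariate $C^2$ function arbitrarily well, with one hidden layer and mass at most a constant times its $C^2$ norm. Applied to the square function, this approximates a product of boundedly many bounded networks arbitrarily well. The added depth is bounded, and the mass is $\lesssim1+\sum_i\mathfrak m(f_i)$, as in Jiao et al. (2023).

Expand a compactly supported $\zeta$-Hölder function on $\mathbb R^q$ in sufficiently regular, compactly supported tensor wavelets. With supremum normalization, the coefficients at level $j$ are $O(2^{-j\zeta})$. Split each level by wavelet type and by residue class of the translation, so that the supports on each axis are $2^{-j}$ apart.

On $[0,1]^q$, each of these boundedly many sums is $O(2^{-j\zeta})$ times a product. One factor is a network from Lemma 4. The other $q$ factors are bounded univariate functions with $C^2$ norm $O(4^j)$. Since $s>2$, accuracy $t$ is achieved with mass
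$$\lesssim\sum_{2^j\lesssim t^{-1/\zeta}}2^{j(s-\zeta)}.$$
This is $O(t^{1-s/\zeta})$ if $\zeta<s$, and $O(1)$ if $\zeta>s$.

Locally, the manifold is a graph over $q$ coordinates. A partition of unity therefore gives a finite sum $f=\sum_l\psi_l\cdot(F_l\circ\Pi_l)$ on $\mathcal M$. Here $\Pi_l$ is a coordinate projection, $\psi_l\in C_c^\infty(\mathbb R^d)$ is fixed, and $F_l$ has compact support and bounded $\zeta$-Hölder norm. Approximate $F_l$ as above. Approximate $\psi_l$ at bounded mass by the same argument in dimension $d$, and multiply. ∎

### A.3 Proof of Lemma 6

Assume $\|p\|_2=1$ and write $S(h)=\sum_kp_k\theta_kh(z_k)$. We define convex sets $\mathcal U_\ell$ of pairs $(h,m)$ with $|h|\le1$ and $m\ge1$. Let $\mathcal U_0$ be the convex hull of the signed coordinate functions paired with $m=1$, and let
$$\mathcal U_{\ell+1}=\operatorname{conv}\big\{(\chi_1(ah+b),am):(h,m)\in\mathcal U_\ell,\ a\ge1,\ |b|\le a-1\big\}.$$
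These sets increase, contain $(0,1)$, and are invariant under $h\mapsto-h$.

Every network of depth $\ell$ can be written on the cube as $c+rh$, where $r\ge0$, $(h,m)\in\mathcal U_\ell$, and $rm$ is at most its input mass. Affine combinations preserve this form by convexity. The ReLU preserves it trivially when $|c|\ge r$. Otherwise, with $r'=(c+r)/2$ and $a=r/r'$,
$$\sigma(c+rh)=r'+r'\chi_1(ah+1-a),\qquad r'am=rm.$$

Put $T=16\sqrt{\log(2KLd)}$ and $\Psi_\ell=\sup_{\mathcal U_\ell}\{S(h)-Tm\}$. Since $\Psi_{\ell+1}\ge-T$ and $|S(h)|\le\sqrt K$, only generators with $a\le1+\sqrt K$ matter for $\Psi_{\ell+1}$.

We use the contraction inequality with offsets (Meir and Zhang, 2003, Lemma 5). It states that applying 1-Lipschitz maps to the $x_k(\cdot)$ cannot increase $\mathbb E\sup_\xi\{c(\xi)+\sum_k\theta_kx_k(\xi)\}$. Hence
$$\mathbb E\Psi_{\ell+1}\le\mathbb E\sup_{1\le a\le1+\sqrt K}\big\{a\Psi_\ell+(a-1)|S(1)|\big\}=\mathbb E\Psi_\ell+\sqrt K\,\mathbb E(\Psi_\ell+|S(1)|)_+.$$
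The variable $\Psi_\ell+|S(1)|$ has bounded differences $4|p_k|$. If $\mathbb E\Psi_\ell\le-T/2$, its mean is at most $-T/4$, and McDiarmid's inequality gives
$$\mathbb E(\Psi_\ell+|S(1)|)_+\le3e^{-T^2/128}=3(2KLd)^{-2}.$$
Initially $\mathbb E\Psi_0\le\sqrt{2\log(2d)}-T$. By induction, the total increase over $L$ layers is at most one, and the condition persists. In particular, $\mathbb E(\Psi_L)_+\le1$. For input mass at most one,
$$S(f-f(0))\le(\Psi_L)_++T+|S(1)|,$$
which proves the lemma. ∎

### A.4 Proof of Theorem 7

*Step 1: Covering numbers.* Let $n^{-3}\le\tau\le M$. If $\mathcal F(L,M)$ shatters $K$ points with margin of order $\tau$, Lemma 6 gives $K\tau\lesssim M\sqrt{K\log(2KLd)}$. Thus $K\le\Lambda M^2/\tau^2$.

A $[0,1]$-valued class with fat-shattering dimension $K$ at scale $x/4$ has, on any $N$ points, a maximum-norm $x$-net of log-cardinality $O((1+K)\log^2(2N/x))$ (Alon et al., 1997). Our functions are $M$-Lipschitz, so we may apply this on a grid of mesh $\tau/(4M)$. We obtain a uniform $\tau$-net on $[0,1]^d$ of log-cardinality at most $\Lambda M^2/\tau^2$.

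*Step 2: Chaining.* For a fixed bounded $h$ and $\vartheta,x>0$, Hoeffding's exponential supermartingale gives, with probability at least $1-e^{-x}$,
$$\mathbb P_n\varepsilon h\le\vartheta\,\mathbb P_nh^2+\frac{B^2x}{2n\vartheta}. \tag{9}$$
For (2), chain through the nets at scales $\tau_k=2^{-k}M\ge n^{-3}$, starting at zero. Apply (9) to all links with $\vartheta=M/(\sqrt n\,\tau_k^2)$ and $x=\Lambda M^2/\tau_k^2$. Each of the $O(\log n)$ levels contributes at most $\Lambda M/\sqrt n$.

For (3), use $\tau_k=2^{-k}t$ for $k\le K$, where $n^{-3}\le\tau_K<2n^{-3}$. Let $f_k$ be a net point within $\tau_k$ of $f$, and put
$$r_k=f_k-g-\chi_{\tau_k}(f_k-g),\qquad e_k=\Phi(r_k).$$
Pointwise, $r_k$ lies between zero and $f-g$, within $2\tau_k$ of the latter. Also,
$$\Phi'(x)=1\wedge\frac{(|x|-2t)_+}{t},\qquad(\Phi')^2\le\frac{2|\Phi|}{t}.$$
This is a self-bounding property of the kind used by Srebro et al. (2010). It yields
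$$|e_0|\le|e|,\qquad(e_k-e_{k-1})^2\le32\tau_k^2|e|/t,\qquad|e-e_K|\le4n^{-3}.$$
Apply (9) to all possible $e_0$ with $\vartheta=1/4$, and to all possible $e_k-e_{k-1}$ with $\vartheta=t^2/(64K\tau_k^2)$. At level $k$, take $x=\Lambda M^2/\tau_k^2$. Summation gives (3).

*Step 3: Passing to $\mu$.* Let $h=B\wedge(|f_0-g|-4t)_+$. Then
$$B\wedge(|f-g|-5t)_+\le h\le(|f-g|-3t)_+.$$
Choose a block length $l\le\Lambda$ with $n\beta_l\le1/(2n)$. Alternate complete blocks cover at least a third of the sample. Their joint law is within $n\beta_l$ in total variation of that of independent blocks (Yu, 1994, Lemma 4.1). Apply the multiplicative Chernoff bound to the block averages of $h^2$, with a union bound over the $t$-net. This gives $\mu(h^2)\le6\mathbb P_nh^2+\Lambda M^2/(nt^2)$, and hence (4). ∎

### A.5 Proof of Theorem 12

Fix a sufficiently small $\epsilon\le\delta/3$ and put $s=q/2+\epsilon$. Let $L_0$ be at least the depth of $I$.

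Visits to the hub cut the trajectory into independent, identically distributed excursions of length at most three. They follow an initial segment of length at most two. The last batch contains the first $n_0=\lfloor n/3\rfloor-1$ excursions. It is contained in the initial segment together with the first $n$ excursions. The number of visits to a common or rare pair is therefore at most one plus a binomial variable. In particular,
$$\mathbb E\|p\|_2\lesssim wN_2^{-q/2}+\sqrt{w/n}. \tag{10}$$

*Step 1: The rare signal.* Given $\lambda\in[n^{-1/2},C^{-2}]$, choose
$$(N_2,w)=\begin{cases}\big(\lceil2(C^2\lambda)^{-2\alpha/\zeta}\rceil,\ C^{-2}n^{-4\epsilon}\big),&\alpha<1/4,\\ \big(2,\ \lambda n^{-4\epsilon}\big),&\alpha=1/4.\end{cases}$$
Use rare rewards $1/2+b_2\theta(y)a$, with $b_2=N_2^{-\zeta}/2$ and independent uniform signs $\theta(y)$. Disjoint smooth bumps extend these rewards with bounded Hölder norm.

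The trajectory of states and actions is independent of $\theta$. Centering by $\bar\theta$ adds at most $|\sum_yp(y)\theta(y)|$ to the supremum in Lemma 6. That lemma and (10) give
$$\mathbb E[b_2\Xi]\le\Lambda\lambda n^{-2\epsilon}.$$
Since $N_2^q\ge16$, the inequalities of Markov and Chebyshev give an event of probability at least $8/9-o(1)$ on which $b_2\Xi\le\lambda n^{-3\epsilon/2}$ and each sign occupies at least one eighth of $U_2$.

On this event, if $D^2/\Gamma\ge\lambda n^{-\epsilon}$, Lemma 15 makes the policy constant on the rare states, so $\ell_2\ge b_2/8$. By (6),
$$D^2/\Gamma\ge\lambda n^{-\epsilon}\quad\Longrightarrow\quad\mathrm{Err}\gtrsim\rho b_2\gtrsim n^{-2\epsilon}(C^2\lambda)^{2\alpha}. \tag{11}$$

*Step 2: Noise absorbs the budget.* Take $\lambda=n^{-1/2}$. The classes $\mathfrak P(C)$ are nested, so we may replace $C$ by $C\wedge n^{1/4}$. Let $N_1=\lceil n^{1/q}\rceil$, and give action 1 a Bernoulli$(3/4)$ reward at common states. Since $N_2\lesssim N_1$, (7) gives $\Gamma\lesssim n^{1/2+\epsilon/4}$.

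Call a common state *misleading* if both actions occur there in the first $n_0$ excursions, but reward 1 never occurs there in the first $n$. Each of its three action-reward outcomes has probability of order $1/n$ per excursion. A state is therefore misleading with probability bounded away from zero. Changing one excursion changes the number of misleading states by at most two. By McDiarmid's inequality, there are $\gtrsim n$ of them with probability $1-o(1)$. Discard the common state, if any, in the initial segment.

At a misleading state $x$, we have $I(x,0)-I(x,1)=1/2$, and both values lie in $[0,B]$. If the policy chooses action 1 there, then $|\hat f-I|\ge1/4$ at one of these two observed pairs. If this happens at half of the misleading states, then $D^2\gtrsim1$ and (11) applies. Otherwise $\ell_1\gtrsim1$, and (6) gives $\mathrm{Err}\gtrsim1$.

The events used involve only $\theta$ and the last batch. By averaging, they hold together with probability at least $1/2$ for some fixed $\theta$. This proves (b), and supplies the term $(C^4/n)^\alpha$ in (a).

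*Step 3: Signal absorbs the budget.* Suppose $\alpha<1/4$ and $\lambda=M^{-1/(1-4\alpha)}\ge n^{-1/2}$. In all other cases, Step 2 already gives the first term of $\Delta$. Replace $C$ by $C\wedge\lambda^{-1/2}$, which is at least 3 for large $n$. Choose $N_1$ with
$$N_1^{\zeta+q/2}\asymp n^{\epsilon/2}/\lambda,$$
and put $b_1=N_1^{-\zeta}/2$. Use deterministic common rewards $1/2+b_1\theta'(u)a$, with new independent signs. For small $\epsilon$,
$$N_2\le N_1\le n^{1/q},\qquad b_1N_1^{q/2}\asymp Mn^{\epsilon(1-4\alpha)/2}.$$

Let $p'(u)$ be the sample frequency of $(u,0,0,1)$. As in (10), $\mathbb E\|p'\|_2\lesssim N_1^{-q/2}$. Moreover, $\sum_up'(u)\ge1/30$ with probability $1-o(1)$. Lemma 6 and Markov's inequality give, with probability $1-o(1)$ and uniformly in $\hat f\in\mathcal F(L,M)$ and $\widehat Q_{J-1}$,
$$D\ge\sum_up'(u)\theta'(u)(I-\hat f)(u,0,0,1)\ge\frac{b_1}{30}-\Lambda MN_1^{-q/2}\gtrsim b_1.$$
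Since $\Gamma\lesssim b_1N_1^s$, it follows that
$$D^2/\Gamma\gtrsim N_1^{-\zeta-s}\gtrsim\lambda n^{-3\epsilon/4}.$$
Apply (11), and fix both sign vectors by averaging. Together with Step 2, this gives the term $1\wedge(C^2\lambda_M)^{2\alpha}$.

*Step 4: A large budget fits rare noise.* By Step 2 we may assume $C\le n^{1/4}$. We now use different rewards. Put $w=C^{-2}$ and $N_1=2$, let all common rewards be $1/2$, and set
$$h=n^{-\epsilon}\Big(1\wedge\frac{CM}{\sqrt n}\Big)^{1/2},\qquad N_2=\big\lceil(nwh^2)^{1/q}\big\rceil.$$
Here $nwh^2\to\infty$. Give action 1 a Bernoulli$(1/2+h)$ reward at every rare state.

By the Chernoff and Hoeffding bounds, with probability $1-o(1)$ every rare pair is observed $\asymp h^{-2}$ times and has sample mean reward within $\Lambda h$ of $1/2$. Then
$$\Gamma\lesssim1+\Lambda hN_2^s\lesssim1+\Lambda h^2\sqrt{nw}\,n^{\epsilon/4}=o(M).$$
Every minimizer therefore equals $I$ on the sample. By the Berry–Esseen theorem, the sample mean of action 1 at a given rare state is below $1/2$ with probability bounded away from zero. In that case the policy loses $h$ there. As $\rho=1/4$, (6) gives $\mathbb E\,\mathrm{Err}\gtrsim h$. This is the remaining term of $\Delta(M)$. ∎

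### A.6 Proof of Proposition 14

Only $O(N^q)$ cubes of side $1/N$ meet $\mathcal M$. On each, use the mean response, or zero if the cube is empty. The error is at most $O(N^{-\zeta_1})+\phi$, where $\phi$ is the absolute mean noise on occupied cubes and $B$ on empty ones.

Let $n_k$ be the count in cube $k$. Apply (9) to the signed indicators of the cubes, for all $\vartheta\in\{j^{-1/2}:j\le n\}$. With probability $1-O(1/n)$, this gives $\phi^2\le\Lambda/(n_k\vee1)$ on cube $k$. The blocking argument of A.4 likewise bounds the $\mu$-measure of that cube by $\Lambda(n_k\vee1)/n$. Hence $\|\phi\|_{L^2(\mu)}^2\le\Lambda N^q/n$. Apply Proposition 10 with $N\asymp(n/C^2)^{1/(2\zeta_1+q)}$. The case $C^2>n$ is trivial. ∎
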